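# The Price of Blind Policies in Learning Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is blind if its actions ignore the observations received so far. Non-blind exploration is known to reduce the data needed to learn a predictive state representation (PSR). We determine how large the reduction can be. For systems of fixed rank $r$, and models that must be accurate for $H$ steps under every policy, the largest possible factor is $H^{16r/5+O(1)}$. We first construct two systems that a non-blind policy tells apart with a constant number of trajectories, while every blind learner needs $H^{16r/5-O(1)}$. We then give a single blind policy from which every system of rank $r$ can be learned with $H^{16r/5+O(1)}$ trajectories. No conditioning, mixing or coverage assumption is needed, and the trajectories have mean length only about $H^{4/5}$.

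## 1. Introduction

A PSR describes a controlled system through the predicted outcomes of finitely many tests (Littman et al., 2002). Early learning algorithms estimated these predictions from data gathered by blind policies. Bowling et al. (2006) showed how to use data from other policies, and found experimentally that non-blind exploration can need much less of it.

This raises the question of how much is lost by exploring blindly. Nothing is lost in the limit, since every test is a fixed sequence of actions. With finite data the loss could be severe. A policy that reacts correctly to $H$ random observations produces histories that any blind policy reaches with exponentially small probability.

In this paper we show that for fixed rank the loss is polynomial in $H$, and we find its exponent up to an absolute additive constant. Let $N_{\rm blind}$ be the number of trajectories that the best blind learner needs to reach accuracy $\varepsilon$ on every system of rank $r$. For fixed $r\ge 24$, with 17 actions and 4 observations, we prove that up to constants and logarithmic factors,

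$$H^{16(r-23)/5}\,\varepsilon^{-2}\;\le\; N_{\rm blind}\;\le\; H^{(16r-8)/5}\,\varepsilon^{-2}.$$

The upper bound holds for all ranks and alphabets. The lower bound already holds for a pair of systems that a non-blind policy separates with $O(\varepsilon^{-2})$ trajectories.

Section 2 gives definitions and earlier work. Section 3 proves the lower bound. Section 4 introduces our blind policy and the tools for its analysis, and Section 5 treats the essential two-dimensional case. Section 6 proves the upper bound.

## 2. Background

Fix finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. Histories and tests are finite sequences of action-observation pairs, and $\phi$ is the empty sequence. A *system* is a function $p\ge0$ on histories with $p(\phi)=1$ and $\sum_o p(hao)=p(h)$. Following Bowling et al. (2006), we write the probability of $h$ under a policy as $\pi(h)p(h)$, where $\pi(h)$ is the product of the policy's action probabilities.

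### 2.1. Predictive State Representations

The *rank* of $p$ is the dimension of the span of the functions $t\mapsto p(ht)$. It equals the number of core tests in a minimal PSR. We measure error by

$$D_H(p,q)=\max_\pi\sum_{|h|=H}\pi(h)\,|p(h)-q(h)|,$$

where the maximum includes non-blind policies. This bounds the error in the value of every policy, for every $[0,1]$-valued reward on $H$-step histories.

Throughout, $H\ge3$, and $C$ denotes constants that depend only on $r$, $|\mathcal A|$ and $|\mathcal O|$. We write $x\lesssim y$, or $x=\tilde O(y)$, if $x\le C(\log H)^Cy$.

### 2.2. Exploration and Learning

As in James and Singh (2004), the system is reset between trajectories. A *blind learner* commits to a finite action sequence before each trajectory. The sequence may have any length and may depend on all earlier trajectories. The learner has accuracy $\varepsilon$ if its output $\hat p$ satisfies $D_H(\hat p,p)\le\varepsilon$ with probability at least $2/3$.

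Uniformly random actions suffice to evaluate a policy at a cost of order $|\mathcal A|^H$ (Kearns et al., 2000). An exponential cost is unavoidable when the number of states grows with $H$ (Krishnamurthy et al., 2016). The polynomial bounds for PSRs of Zhan et al. (2023), Liu et al. (2023) and Chen et al. (2023) use non-blind exploration and depend on a conditioning parameter. Those of Zhang and Jiang (2025) for off-policy evaluation depend on coverage parameters.

Feedback has also been studied in hypothesis testing. For memoryless classical channels it can help (Harrow et al., 2010), but it does not improve the error exponents (Hayashi, 2009). For systems given by finite automata, Murjani and Patel (2026) decide whether a given policy can separate two models at all. None of these works bounds the advantage of non-blind policies in terms of rank and horizon.

The work closest to our method is that of Colbrook and Stepaniants (2026), who settled a conjecture of Epperlein and Wirth (2025). They show that if $d\times d$ matrices of norm at most $L$ have joint spectral radius one, then their products of length $n$ have norm at most $C_d(Ln)^{d-1}$. Section 4.2 adapts their method of capping the ratios between coordinate scales. Used directly, it loses a factor $H$ per dimension. Our task is to show that blind exploration reduces this to $H^{4/5}$, and no further.

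## 3. Limits of Blind Policies

We build systems with a hidden vector whose mass can be moved along a chain of coordinates. A non-blind policy moves a constant fraction of the mass one place in $O(J^5)$ steps. A blind policy loses a factor of order $J^8$ in information at each place. The two systems differ only after the chain has been traversed twice, which gives the exponent $2r\cdot 8/5$.

### 3.1. The Systems

Fix integers $n\ge2$ and $J\ge3$, and $\xi\in(0,1]$. Put $\alpha=J^{-2}$ and $\delta=2J^{-4}$. An observation is a *signal* $s\in\{0,1\}$ together with a fair sign $y=\pm1$. The 17 actions are *wrap*, *read*, and $\mathit{try}_c$, $\mathit{wait}_c^{+}$, $\mathit{wait}_c^{-}$ for each *class* $c\in\mathbb Z_5$.

**The Vector.** The vector $x=(x_0,\dots,x_n)$ starts at the unit vector $e_1$. An action of class $c$ acts on each window $(u,v,w)=(x_{k-1},x_k,x_{k+1})$ with $1\le k\le n-1$ and $k\equiv c$, as follows.

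| Action | New window if $s=0$ | New window if $s=1$ |
|---|---|---|
| $\mathit{try}_c$ | $(1-\alpha)\,(0,\ v,\ 0)$ | $\alpha\,(0,\ (1-J^{-3})v,\ J^{-3}v)$ |
| $\mathit{wait}_c^{\pm}$ | $(v/2,\ (1-\delta)v\pm2\delta u,\ (1-3\alpha)w)$ | $(0,\ 0,\ \alpha w/2)$ |

It sets all other coordinates to zero, and then multiplies the odd coordinates by $y$. The action *wrap* replaces $x$ by $x_ne_1$ in the system $p$, and by $0$ in the system $q$. This is the only difference between them.

The *position* $j$ is 1 at the start and after a wrap. An action of class $c$ moves it to the unique $k\equiv c$ with $|k-j|\le2$. By induction, $x$ is supported on $\{j-1,j,j+1\}$. If the position leaves $\{1,\dots,n-1\}$, then $x$ is zero from then on.

**The Signals.** Signals come from a ten-state process with a parameter $\omega$. It stores the last class and a flag. At the start and after a wrap, the class is 1 and the flag is off. Both *wrap* and *read* emit $s=0$.

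- A try emits $s=1$ with probability $\alpha$. If it does, the flag is then on with probability $\omega$. Otherwise the flag is off.
- A wait first updates the flag. The flag is kept if the class is unchanged, turned off if the class has increased by one, and turned on otherwise. If the flag is now off, then $s=0$. If it is on, the process emits $s=1$ and stays on with probability $\alpha$, emits $s=0$ and turns off with probability $\alpha$, and otherwise emits $s=0$ and stays on.

Let $b$ and $b'$ be the probabilities of the signals in $h$, given its actions, for $\omega=2J^{-3}$ and $\omega=1$ respectively. For $h$ without a read, define

$$p(h)=2^{-|h|-1}(b+b'),\qquad p\big(h\ \mathit{read}\ (0,y)\big)=2^{-|h|-2}\,(b+b'+y\,\xi x_n),$$

and define $q$ in the same way. After the first read, both systems always emit $(0,+1)$.

**Lemma 1** *Both $p$ and $q$ are systems of rank at most $n+22$.*

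*Proof.* Each is computed by linear updates of $n+22$ numbers: ten for each signal process, $n+1$ for $x$, and one for the time after a read. It remains to prove nonnegativity, for which $|x_n|\le b$ suffices.

Let $A\le b$ be the probability, for $\omega=2J^{-3}$, that the signals occur and the flag is on. Let $Z=b-A/2$. We show by induction that at position $j$,

$$|x_{j-1}|\le Z/2,\qquad |x_j|\le Z,\qquad |x_{j+1}|\le(1-\alpha)A. \tag{1}$$

This holds at the start and is preserved by a wrap. After a try, $(Z,A)$ becomes $((1-\alpha)b,0)$ if $s=0$, and $(\alpha(1-J^{-3})b,\,2\alpha J^{-3}b)$ if $s=1$. Since $|v|\le b$, (1) is preserved.

Now consider a wait that moves the position to $k$. After its first flag update,

$$|v|\le Z,\qquad (1-\delta)|v|+2\delta|u|\le Z,\qquad |w|\le A.$$

To see this, we check the cases.

- If $k=j$, it follows directly from (1).
- If $k=j+1$, then $Z=b$, $w=0$, $|v|\le(1-\alpha)b$ and $|u|\le b$, and we use $2\delta\le\alpha$.
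- If $k=j-1$, then $A=b$, $Z=b/2$, $u=0$ and $|v|\le b/2$.
- If $k=j\pm2$, then $A=b$, $Z=b/2$ and $v=0$.

The signal $s=0$ then leaves $Z$ unchanged and multiplies $A$ by $1-2\alpha$. The signal $s=1$ multiplies $A$ by $\alpha$. Comparing with the table gives (1). □

### 3.2. Telling the Systems Apart

**Theorem 1** *Let $r\ge24$. For $H\ge C$ and $\varepsilon\le1/C$ there are systems $p,q$ of rank at most $r$, with 17 actions and 4 observations, such that $D_H(p,q)>2\varepsilon$. A non-blind policy therefore tells them apart with $O(\varepsilon^{-2})$ trajectories. Any blind learner that does so with probability $2/3$ needs at least $C^{-1}H^{16(r-23)/5}\varepsilon^{-2}$ trajectories.*

*Proof.* Take $n=r-22$ and $J=\lfloor (H/6n)^{1/5}\rfloor$.

**A Non-Blind Policy.** To move mass from $x_k$ to $x_{k+1}$, repeat the following cycle with actions of class $k$. Try until $s=1$, and then wait until $s=1$ or until $J^2$ waits have passed. A signal during a wait completes the move. Give up after $J^3$ cycles or $2J^5$ tries.

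The policy can compute the vector $x$ of $p$ from the history. It chooses the sign of each wait so that the two terms of the new $v$ add in absolute value. During silent waits we then have $|v_1|=(1-\delta)|v_0|$ and $|v_{i+1}|=(1-\delta)|v_i|+\delta|v_{i-1}|$. Hence $|v_i|\ge(1-\delta)|v_0|$ throughout.

By mass we mean absolute value summed over signal sequences. A cycle keeps a fraction at least $(1-J^{-3})(1-\delta)\ge1-2J^{-3}$ of the mass of $x_k$, so $J^3$ cycles keep at least $1/10$. The tries have expected total number at most $J^5$, so by Markov's inequality their limit costs at most a factor 2. Each cycle delivers to $x_{k+1}$ a fraction

$$J^{-3}\sum_{i<J^2}(1-3\alpha)^i\,\alpha/2\;\ge\; J^{-3}/7 .$$

A move thus takes at most $3J^5$ steps and delivers at least $1/140$ of the mass. The policy makes $n-1$ moves, wraps, makes $n-1$ more, and reads. This gives

$$D_H(p,q)\ge \tfrac12\,\xi\,140^{-2(n-1)}. \tag{2}$$

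**Blind Policies.** Fix an action sequence, and let $E$ denote the average over signs for fixed signals. The fresh sign applied to the odd coordinates makes $E[x_ix_{i+1}]=0$ at all times. So the numbers $E[x_i^2]$ evolve linearly, with the squares of the coefficients in the table. Put

$$\Omega=\frac{J^8}{64}=\frac1{16\delta^2},\qquad U_i=\Omega^i\sum_{\text{signals}}\frac{E[x_i^2]}{b'},\qquad \Phi=\max\big(U_j+2U_{j-1},\ U_{j+1}+\tfrac12U_j\big),$$

where $j$ is the position. Terms with $b'=0$ have $x=0$ and are omitted.

Split the actions between wraps into *phrases*, starting a new phrase at each try and at each change of class. A try overwrites the flag. In a phrase that starts with a wait, the initial flag is determined by the actions. Hence $b'$ factors over phrases. We claim that no phrase increases $\Phi$.

We use three facts about $N$ consecutive waits at position $k$.

1. The coordinates $k-1$ and $k$ survive only if all the waits are silent. Leaving aside the change in $b'$, one silent wait turns $U_k+2U_{k-1}$ into
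$$\big((1-\delta)^2+8\delta^2\big)U_k+\tfrac14U_{k-1}\le(1-\delta)\big(U_k+\tfrac12U_{k-1}\big).$$
2. If the flag starts on, silence has probability $\frac12(1+(1-2\alpha)^N)$. Its reciprocal is at most $\min(2,\,1+2\alpha N)$.
3. If the flag starts on, a pattern with $i$ signals has probability at least $\alpha^i(1-2\alpha)^{N-i}$. So $U_{k+1}$ is multiplied by at most $\big(\alpha/4+(1-3\alpha)^2/(1-2\alpha)\big)^N\le1$.

There are three kinds of phrase. All bounds below are in terms of the values before the phrase.

- *A try followed by $N$ waits.* The new $U_k+2U_{k-1}$ is at most $(1+2\alpha^2N)(1-\delta)^NU_k\le U_k\le\Phi$. The new $U_{k+1}$ is at most $\Omega\alpha J^{-6}U_k\le\Phi/64$.
- *Waits with the flag off.* Here $k=j+1$, or $k=j=1$ at the start or just after a wrap. In either case $U_{k+1}=0$, and the new $U_k+2U_{k-1}$ is at most $U_k+\frac12U_{k-1}\le\Phi$.
- *Waits with the flag on.* The new $\Phi$ is at most $U_{k+1}+2U_k+U_{k-1}$. For $k=j-1$, $j-2$ and $j+2$, this equals $U_j+2U_{j-1}$, $U_{j-1}$ and $U_{j+1}$ respectively.

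This proves the claim. Since $U_n\le\Phi$, each passage from coordinate 1 to coordinate $n$ multiplies $\sum E[x_i^2]/b'$ by at most $\Omega^{-(n-1)}$.

The systems agree unless a wrap precedes the first read, and in that case there are at least two passages. So for every action sequence,

$$\mathrm{KL}(p\,\|\,q)\le\chi^2(p\,\|\,q)\le\xi^2\,\Omega^{-2(n-1)}\le C\xi^2H^{-16(r-23)/5}.$$

Choose $\xi=C\varepsilon$ so that (2) exceeds $2\varepsilon$. By the chain rule, $N$ trajectories of a blind learner have divergence at most $N$ times this bound. By Pinsker's inequality, success requires divergence at least $2/9$. □

## 4. A Blind Exploration Policy

From now on, a blind policy $\beta$ is a distribution on a countable set of *scripts*, each of which prescribes a finite action sequence. A *run* $t$ is a script together with its observations. It has probability $\beta(t)p(t)$, where $\beta(t)$ is the probability of the script. We write $\beta\beta'$ for $\beta$ followed, without a reset, by an independent $\beta'$. Define

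$$\Delta_\beta(p,q)^2=\sum_t\beta(t)\,\frac{(p(t)-q(t))^2}{(p(t)+q(t))/2}.$$

Up to absolute constants, $\Delta_\beta$ is the Hellinger distance between the two distributions of runs.

### 4.1. The Policy

Let $\ell$ be the least power of two with $\ell\ge2\ln H$. For a nonnegative vector $k=(k_a)_{a\in\mathcal A}$, put $|k|=\sum_ak_a$.

- The *segment* $\gamma_k$ repeatedly either stops, with probability $1/(1+|k|)$, or takes action $a$, with probability $k_a/(1+|k|)$. On average it takes $a$ exactly $k_a$ times.
- The *round* $\rho_k$ is $\gamma_k$ followed by a *tail*. The tail consists of the segments $\gamma_{\ell k_ae_a}$, one for each action, in a fixed order.
- The policy $\beta_{k,m}$ repeats $\rho_k$, stopping before each round with probability $1/(m+1)$.

Call $0,1,2,4,\dots$ *dyadic*. Let $\mathcal B$ consist of all $\gamma_k$ with dyadic $k_a\le\ell H^{2/5}$, and all $\beta_{k,m}$ with dyadic $k_a\le m\le H^{2/5}$. Then $|\mathcal B|\lesssim1$. Let $\bar\beta$ run a uniformly random member of $\mathcal B$. Our exploration policy is

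$$\beta^*=\bar\beta^{\,2r}.$$

It depends only on $r$, $H$ and $\mathcal A$, and its mean length is $\tilde O(H^{4/5})$.

### 4.2. Products of Matrices

A *family* $X$ assigns a countable list of $d\times d$ matrices $X_{ao}$ to each action in some set. Let $X_t$ be the product along $t$, with later factors on the left. For an operator norm, the *gain* is

$$G_n(X)=\sup_\pi\sum_t\pi(t)\,\|X_t\|.$$

Here $\pi$ ranges over non-blind policies that may stop at any time and take at most $n$ steps, and $t$ ranges over the sequences at which $\pi$ stops. Deterministic policies suffice. We use the same notation for a block of $X_t$, and write $G_n(Y-X)$ for the gain of $Y_t-X_t$.

**Lemma 2** *Suppose $G_n(X)\le K$ and $G_1(Y-X)\le\eta\le1/(2Kn)$. When $Y_t$ is expanded in the differences $Y_{ao}-X_{ao}$, the terms of order $j$ have total gain at most $K(nK\eta)^j$. In particular, $G_n(Y)\le2K$ and $G_n(Y-X)\le2K^2n\eta$.*

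*Proof.* There are at most $n^j$ placements of $j$ differences, and each leaves $j+1$ products of $X$. Summing over observations from last to first bounds each placement by $K^{j+1}\eta^j$. □

We will also apply Lemma 2 to *windows* of length $T$. This means treating each policy of at most $T$ steps as a single action, so that $n$ steps become $\lceil n/T\rceil$ steps.

Let $|\cdot|$ be the Euclidean norm. Given *gaps* $g_1,\dots,g_{d-1}\ge1$, let

$$\|z\|_g=|(s_1z_1,\dots,s_dz_d)|,\qquad s_j=g_j\cdots g_{d-1}.$$

The entry $X[j,k]$ is *forward* across cut $i$ if $k\le i<j$, and *backward* across it if $j\le i<k$. Passing to the norm $\|\cdot\|_g$ divides forward entries by the gaps they cross, and multiplies backward entries by them.

**Lemma 3** *In the norm $\|\cdot\|_g$, suppose $G_n(X)\le K$, and suppose the forward block across cut $i$ has $G_T\le\eta/g_i$ for some $T\le n$. If $g_i$ is lowered to any $g_i'\ge\max(1,\,4K\eta n/T)$, then $G_n(X)\le4K$ in the new norm.*

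*Proof.* Use windows of length $T$, and obtain $Y$ by deleting the forward block of each window's matrix. Products of $Y$ have zero forward block. By Lemma 2, the forward block of $X_t$ has gain at most

$$2K^2\lceil n/T\rceil\,\eta/g_i\le Kg_i'/g_i .$$

Lowering the gap multiplies this block by $g_i/g_i'$ and does not enlarge the other three. □

**Lemma 4** *Suppose two norms satisfy $\sum_o\|X_{ao}z\|_*\le\|z\|_*$ and $\sum_oN(X_{ao}z)\le LN(z)$ for all $a$ and $z$, where $L\ge1$. Then $G_n(X)\le C_d(Ln)^{d-1}$ in the norm $N$.*

*Proof.* By John's theorem, each norm is within a factor $\sqrt d$ of a Euclidean norm. Diagonalize the two Euclidean norms simultaneously and sort the coordinates. Then $N$ is comparable to $|\cdot|$, and $\|\cdot\|_*$ is comparable to a multiple of some $\|\cdot\|_g$.

In $\|\cdot\|_g$ we have $G_n(X)\le C_d$, and the forward block across cut $i$ has $G_1\le C_dL/g_i$. Apply Lemma 3 with $T=1$ to each cut in turn. All gaps become at most $C_dLn$. Returning to $|\cdot|$ costs the product of the gaps. □

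### 4.3. A Norm for Blind Data

Fix systems $p\ne q$ of rank at most $r$, and put $f=p-q$. Let $V$ be the span of the functions $t\mapsto f(ht)$, so that $d=\dim V\le2r$. Define a family on $V$ by $(M_{ao}z)(t)=z(aot)$, and let

$$\|z\|_*=\sup_{n,\pi}\sum_{|t|=n}\pi(t)|z(t)|.$$

This is a finite norm. Since $z(t)=\sum_oz(tao)$, the sums are nondecreasing in $n$. It follows that

$$\sum_o\|M_{ao}z\|_*\le\|z\|_*. \tag{3}$$

The distance $\Delta_\beta$ is not a function of $f$ alone, so we bound it below by a seminorm. Call a function $W\ge0$ on runs *admissible* if $\sum_t\beta(t)b(t)W(t)^2\le1$ for every system $b$. For a seminorm $N$ on $V$, define

$$\mathcal T_\beta N(z)=\sup_{W\text{ admissible}}\ \sum_t\beta(t)W(t)N(M_tz).$$

This operation has five properties.

**(a)** $\mathcal T_\beta\|\cdot\|_*\le\|\cdot\|_*$, so $\mathcal T_\beta N$ is always a finite seminorm. Indeed, if $\|z\|_*=1$, then (3) lets us construct a system $b$ with $b(t)\ge\|M_tz\|_*$, one step at a time. Now apply Cauchy–Schwarz.

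**(b)** $\mathcal T_\beta N(z)\ge\sum_t\beta(t)N(M_tz)$, by taking $W=1$.

**(c)** $\mathcal T_\beta\mathcal T_{\beta'}N\le\mathcal T_{\beta\beta'}N$. If $W$ and every $W_t$ are admissible, then so is $W(t)W_t(t')$, because a system conditioned on $t$ is again a system.

**(d)** $\mathcal T_\beta N\le\sqrt{|\mathcal B|}\,\mathcal T_{\bar\beta}N$ for $\beta\in\mathcal B$. Take $W$ supported on the scripts that choose $\beta$.

**(e)** For $\beta=\beta_{k,m}$,
$$(m+1)(\mathcal T_\beta N)^2=N^2+m\,(\mathcal T_{\rho_k\beta}N)^2.$$
Indeed, $W$ is admissible exactly when it equals some $w_0$ on the script with no rounds and $w_1W'$ elsewhere, with $W'$ admissible for $\rho_k\beta$ and $w_0^2+mw_1^2\le m+1$. Maximize over $w_0$ and $w_1$.

**Lemma 5** *There is a Euclidean norm $|\cdot|$ on $V$ such that $|z(\phi)|\le|z|$ for all $z$, $|f|\le C\Delta_{\beta^*}(p,q)$, and $\mathcal T_\beta|\cdot|\lesssim|\cdot|$ for every $\beta\in\mathcal B$.*

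*Proof.* Put $N_0(z)=|z(\phi)|$ and $N_{j+1}=\mathcal T_{\bar\beta}N_j$. For $L\ge2$, let $N=\sum_jL^{-j}N_j$. The sum is finite by (a). It is a norm by (b), since $\bar\beta$ can produce every action sequence. Also $\mathcal T_{\bar\beta}N\le LN$.

Consider the family whose actions are the admissible $W$, whose observations are the runs $t$, and whose matrices are $\bar\beta(t)W(t)M_t$. Lemma 4 applies to it, and gives $N_j\le C_d(Lj)^{d-1}N$ for $j\ge1$. For a large enough $L=L(d)$, the terms with $j\ge d$ therefore contribute at most $N/2$. Hence $N\le2\sum_{j<d}N_j$.

By (c) and Cauchy–Schwarz with $b=(p+q)/2$, we have $N_j(f)\le\Delta_{\bar\beta^j}(p,q)$. For $j<d$, this is at most $\Delta_{\beta^*}(p,q)$ by data processing. Finally, replace $N$ by a Euclidean norm between $N$ and $\sqrt d\,N$, and use (d). □

In this norm, (b) gives

$$\sum_t\gamma_k(t)\|M_t\|\lesssim1\quad(\gamma_k\in\mathcal B),\qquad\text{and in particular}\qquad G_1(M)\lesssim1. \tag{4}$$

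It remains to bound $G_H(M)$.

## 5. Feedback Between Two Coordinates

In $T$ steps, a policy might move mass of order $T$ from one coordinate to the next. We show that if certain blind rounds move little mass, then no policy moves more than $\tilde O(T^{3/4})$.

Let $m$ be a power of two with $|\mathcal A|\ell\le m\le H$. Consider a triangular family

$$Y_{ao}=\begin{pmatrix}\lambda_{ao}&0\\F_{ao}&\mu_{ao}\end{pmatrix},\qquad \sum_o|\lambda_{ao}|=1-\kappa_a,\qquad\sum_o|\mu_{ao}|=1-\nu_a,$$

where $\lambda_{ao}\ne0$, $\kappa_a,\nu_a\ge m^{-2}$ and $G_1(Y)\lesssim1$. Write $\lambda_t,F_t,\mu_t$ for the entries of $Y_t$. Let $k_a$ be the largest dyadic number with

$$k_a\le\min\big(1/(m\kappa_a),\ 1/\nu_a\big),$$

so that $k_a\le m$. Put $\Psi(c)=\sqrt{m^2+mc^2}-m$. This function is even, convex and differentiable, vanishes at zero, and satisfies

$$\Psi(uc)\le u^2\Psi(c)\quad(u\ge1),\qquad\Psi(c-c')\le2\Psi(c)+2\Psi(c'). \tag{5}$$

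**Lemma 6** *For some real $c_0$, put $c_t=(F_t+\mu_tc_0)/\lambda_t$, and suppose*

$$\sum_t\gamma_k(t)|\lambda_t|\,|c_t|\lesssim1,\qquad\sum_t\rho_k(t)|\lambda_t|\,\Psi(c_t-c_0)\lesssim1. \tag{6}$$

*Then $G_{m^2}(F)\lesssim m^{3/2}$.*

*Proof.* Let action $a$ produce observation $o$ with probability $|\lambda_{ao}|/(1-\kappa_a)$, independently at each step. The action then applies the random affine map $c\mapsto(\mu_{ao}c+F_{ao})/\lambda_{ao}$. Call its slope $R_a$, and put

$$\theta_a=E|R_a|=\frac{1-\nu_a}{1-\kappa_a}.$$

The weight $|\lambda_t|$ is the probability of the observations times $\prod_j(1-\kappa_{a_j})$. Multiplying a segment $\gamma_k$ by this product gives $\gamma_{k'}/(1+\sum_bk_b\kappa_b)$, where

$$k_a'=\frac{k_a(1-\kappa_a)}{1+\sum_bk_b\kappa_b}.$$

Each segment of the round therefore keeps at least half its mass, and its means shrink by a factor of at most four. In the rest of the proof the segments have these reduced means, and (6) becomes a pair of bounds on expectations.

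Let $X$ be the image of $c_0$ under the first segment, and let $X'$ be an independent copy. Let $R_{\rm tail}$ be the slope of the tail, which has finite absolute mean. Define

$$\Theta(c)=E\,\Psi(R_{\rm tail}\,c).$$

This function has all the properties listed for $\Psi$. It is positive for $c\ne0$, since the tail can be empty. Sending $X$ and $X'$ through the same tail, we get from (5) and (6) that

$$E|X|\lesssim1,\qquad E\,\Theta(X-X')\lesssim1.$$

**Choosing a Center.** We find $c^*$ with $|c^*|\lesssim1$ such that the displacement $Q_a$ of $c^*$ under action $a$ satisfies

$$E\,\Theta\big(\sqrt{k_a}\,Q_a\big)\lesssim1. \tag{7}$$

For this step only, divide $\Theta$ by a factor $\tilde O(1)$ so that $E\Theta(X-X')\le1$, and rescale the line so that $\Theta(1)=1$. Then $\Theta(c)$ lies between $|c|$ and $c^2$, and $|\Theta'(c)|\le2+2\Theta(c)$.

Let $I$ be the interval of points $c$ with $\Pr(X\le c)\ge\frac14$ and $\Pr(X\ge c)\ge\frac14$. For $c\in I$, the copy $X'$ lies on the opposite side of $c$ from $X$ with probability at least $\frac14$. Hence $E\Theta(X-c)\le4$ and $E|X-c|\le8$. Put

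$$\varphi(c)=\Theta(c)+\sqrt{1+c^2}+24|c|.$$

On $I$, the first two terms contribute at most 11 in absolute value to the slope of $c\mapsto E\varphi(X-c)$. The last term has outward slope at least 12 at each end of $I$. So this convex function has a minimizer $c^*\in I$. In particular $|c^*|\le4E|X|$, which is $\tilde O(1)$ in the original units.

Move the origin to $c^*$, so that action $a$ applies $c\mapsto R_ac+Q_a$. By minimality, we can choose the subgradient $\varphi'(0)$ so that $E\varphi'(X)=0$. Conditioning on the last action of the segment gives

$$\sum_ak_a'\,E\big[\varphi(R_aX+Q_a)-\varphi(X)\big]\le E\varphi(X)\le C. \tag{8}$$

Since $\varphi$ is even, $\varphi(R_ax+Q_a)=\varphi(x+D_a(x))$, where

$$D_a(x)=(|R_a|-1)x+\operatorname{sgn}(R_a)Q_a,\qquad\operatorname{sgn}(0)=1.$$

Using $E\varphi'(X)=0$ and $0\le x\varphi'(x)\le2\varphi(x)$, we have

$$E[\varphi'(X)D_a(X)]=(\theta_a-1)\,E[X\varphi'(X)]\ge-C\nu_a.$$

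Let $B(x,D)=\varphi(x+D)-\varphi(x)-\varphi'(x)D\ge0$. Since $k_a'\nu_a\le1$, (8) gives $\sum_ak_a'\,E\,B(X,D_a(X))\le C$.

By Markov's inequality, with probability at least $4/5$ the value $x$ of $X$ satisfies

$$|x|\le80,\qquad\sum_ak_a'\,E\,B(x,D_a(x))\le C.$$

As $0\in I$, there are two such values with $x_-\le0\le x_+$.

For $|x|\le80$, the term $\sqrt{1+c^2}$ gives $B(x,D)\ge\min(D^2,|D|)/C$. The term $\Theta$ gives $B(x,D)\ge\Theta(D)/2-C(1+|D|)$. Together these show that

$$\hat\Theta(D):=\min(D^2,\Theta(D))\le C\,B(x,D).$$

Since $D_a$ is affine, $|Q_a|=|D_a(0)|\le\max_\pm|D_a(x_\pm)|$. Therefore $k_aE\hat\Theta(Q_a)\le C$. Finally $\Theta(\sqrt k\,Q)\le1+k\hat\Theta(Q)$ for $k\ge1$, as one sees by treating $|Q|\le1$ and $|Q|>1$ separately. This proves (7).

**Amplification.** Consider a non-blind policy with a bounded stopping time, using only actions with $k_a\ge1$. Let $n_a$ be its number of uses of $a$, and let $R$ be its total slope. Call the run *short* if $n_a<\ell k_a$ for all these actions. We claim that for every $c$,

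$$E\big[\Psi(Rc);\ \text{short}\big]\lesssim\Theta(c). \tag{9}$$

Write $|R|=Z\prod_a\theta_a^{n_a}$, where $Z$ is the product of the factors $|R_a|/\theta_a$ along the run. A factor is taken to be 1 if $\theta_a=0$. These partial products form a martingale of mean one.

There are $\tilde O(1)$ possible values of the vector $b_a=\lfloor n_a/k_a\rfloor$ on short runs. Fix one, and choose integers

$$(b_a+1)k_a-1\le n_a'\le(b_a+2)k_a-2. \tag{10}$$

On runs with this value of $b$, we have $0\le n_a'-n_a\le2(k_a-1)$. Since $\theta_a\ge1-1/k_a$, it follows that $\theta_a^{n_a}\le e^2\theta_a^{n_a'}$.

Follow the policy until it stops or is about to exceed some $n_a'$, and then complete all the counts to $n'$. Let $R'$ be the resulting slope. Conditional Jensen's inequality and (5) give

$$E\big[\Psi(Rc);\ b\big]\le C\,E\,\Psi(R'c).$$

The law of $R'$ depends only on $n'$. To see this, draw a list of observations for each action in advance, as is usual for bandits.

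The tail's count of action $a$ is geometric with mean between $\ell k_a/4$ and $\ell k_a$. It takes each of the $k_a$ values in (10) with probability at least $1/(C\ell k_a)$. Averaging the last inequality over $n'$ and summing over $b$ proves (9).

**One Epoch.** Consider a policy that always stops with $\sum_j\kappa_{a_j}\le1/m$. It takes at most $m$ steps and uses only actions with $k_a\ge1$. It displaces $c^*$ by $\sum_jR_{>j}Q_j$, where $Q_j$ is the displacement of $c^*$ by step $j$ alone and $R_{>j}$ is the slope of the later steps. Call $j$ *recent* if the run after it is short.

If $j$ is not recent, some action is used $n_a\ge\ell k_a$ times after it. Since $n_a\le1/(m\kappa_a)$, the definition of $k_a$ forces $k_a>1/(2\nu_a)$. Thus $\prod_a\theta_a^{n_a}\le2e^{-\ell/2}\le2/H$. Since $EZ=1$ and $E|Q_a|\lesssim1$, these steps together contribute $\tilde O(1)$ to the expected absolute displacement.

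Over the recent steps, the weights $1/(|\mathcal A|\ell k_{a_j})$ sum to at most one. Convexity and (5) give

$$\Psi\Big(\sum_{j\text{ recent}}R_{>j}Q_j\Big)\le|\mathcal A|\ell\sum_{j\text{ recent}}\Psi\big(R_{>j}\sqrt{k_{a_j}}\,Q_j\big).$$

Apply (9) conditionally on the first $j$ steps, and then apply (7). The right side has expectation $\tilde O(m)$. Since $\Psi(c)\ge\sqrt m|c|-m$, the expected absolute displacement of $c^*$ is $\tilde O(\sqrt m)$.

In the original coordinates, $F_t/\lambda_t$ is the image of 0. It differs from the image of $c^*$ by $Rc^*$, and $E|R|\le2$. So $\sum_t\pi(t)|F_t|\lesssim\sqrt m$ for this policy.

**All Epochs.** Take any deterministic policy. End an *epoch* at the first action that brings the epoch's total of $\kappa_a$ above $1/m$. The preceding bound applies up to that action, and the action itself adds $\tilde O(1)$. Triangular multiplication gives

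$$F_t=\sum_{\text{epochs}}\mu_{\text{after}}\,F_{\text{epoch}}\,\lambda_{\text{before}}.$$

Summed over observations, the factor $\mu$ has absolute mass at most one. The factor $\lambda$ for $j$ complete epochs has absolute mass at most $e^{-j/m}$. The gain is therefore $\tilde O(\sqrt m)\sum_{j\ge0}e^{-j/m}=\tilde O(m^{3/2})$. □

## 6. Results

We return to the family $M$ of Section 4.3. As in Lemma 4, choose coordinates in which the norm of Lemma 5 is the standard Euclidean norm, and $\|\cdot\|_*$ is comparable to a multiple of $\|\cdot\|_g$. By (3), $G_H(M)\le C$ in $\|\cdot\|_g$. Set $g_0=g_d=\infty$; no entries cross these two cuts.

**Lemma 7** *Suppose $G_H(M)\le C$ in $\|\cdot\|_g$. Fix a cut $1\le i<d$, and let $\bar g=\min(g_{i-1},g_i,g_{i+1},H^{4/5})$. For some $1\le P\lesssim1$, replacing $g_i$ by $\min(g_i,\,PH\bar g^{-1/4})$ increases the bound on $G_H(M)$ by a factor of at most four.*

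*Proof.* Let $m$ be the largest power of four with $m^2\le\bar g/\Lambda$. Here $\Lambda\lesssim1$ is chosen large enough for each perturbation argument below. This is possible because the hidden factors in those arguments do not depend on $\Lambda$.

If there is no such $m\ge|\mathcal A|\ell$, then $\bar g\lesssim1$, and the claim follows from (4) and Lemma 3 with $T=1$. Otherwise put $T=m^2$ and $\tau=m^{3/2}$.

Let $\lambda_{ao}=M_{ao}[i,i]$, except that a zero value is replaced by $1/\bar g$. We form two perturbations of $M$, both with this diagonal entry.

- In $M'$, the forward entries across cuts $i-1$ and $i+1$ are deleted. By (4), $G_1(M'-M)\lesssim1/\bar g$ in $\|\cdot\|_g$. This remains true if $g_i$ is lowered.
- In $\tilde M$, the backward entries across cuts $i-1$, $i$ and $i+1$ are deleted. By hypothesis, $G_1(\tilde M-M)\lesssim1/\bar g$ in $|\cdot|$.

**The Triangular Part.** By Lemma 2, $G_T(M')\lesssim1$ in $\|\cdot\|_g$. The family $M'$ is block triangular, and its middle block $S$ acts on coordinates $i$ and $i+1$. So $G_T(S)\lesssim1$ with gap $g_i$.

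Let $S^0$ be $S$ without its forward entry, and let $Y$ be $S$ without its backward entry. Call the entries of $Y$ $\lambda,F,\mu$. By Lemma 2 again, $G_T(S^0)\le K\lesssim1$. Repeating one action $T$ times shows that $\sum_o|\lambda_{ao}|$ and $\sum_o|\mu_{ao}|$ are at most $K^{1/T}$.

With $\zeta=K^{-1/T}(1-1/T)$, the family $\zeta Y$ therefore has the form required in Section 5, and $\zeta^{-T}\lesssim1$. Let $\kappa_a$ and $k_a$ be its parameters. We now verify (6) for it.

**Using the Blind Rounds.** Let $\gamma=\gamma_{k''}$ be any segment of $\rho_k$. Then $\gamma\in\mathcal B$, $|k''|\lesssim m$, and

$$\gamma(t\,ao\,t')=k''_a\,\gamma(t)\gamma(t').$$

Expand $\tilde M_t$ in the differences $\tilde M_{ao}-M_{ao}$. By this identity and (4), the terms of order $j$ have $\gamma$-weighted norm at most $\tilde O(1)\cdot\tilde O(m/\bar g)^j$. Summing over $j\ge1$, and then multiplying the $|\mathcal A|+1$ segments, gives

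$$\sum_t\gamma(t)\|\tilde M_t-M_t\|\lesssim\frac1m,\qquad\sum_t\rho_k(t)\|\tilde M_t-M_t\|\lesssim\frac1m. \tag{11}$$

Let $N'=\mathcal T_{\beta_{k,m}}|\cdot|$ and $N''=\mathcal T_{\rho_k\beta_{k,m}}|\cdot|$. By Lemma 5, $N'\lesssim|\cdot|$. Let $z^0$ minimize $N'$ on the affine space

$$\mathcal E=\{z:\ z_1=\dots=z_{i-1}=0,\ z_i=1\},$$

and put $n_0=N'(z^0)\lesssim1$ and $c_0=z^0_{i+1}$. By (e), the function $N'(z)^2-|z|^2/(m+1)$ is convex. So the minimizer exists, and

$$N'(z)^2\ge n_0^2+|z-z^0|^2/(m+1)\qquad(z\in\mathcal E). \tag{12}$$

The point $\tilde M_tz^0/\lambda_t$ lies in $\mathcal E$, and its coordinate $i+1$ is $c_t=(F_t+\mu_tc_0)/\lambda_t$. The weights $w_t=\rho_k(t)\zeta^{|t|}|\lambda_t|$ have total at least

$$1-(1+\ell)\sum_ak_a\kappa_a\ \ge\ 1-\tilde O(1/m).$$

Define

$$\Gamma=\sum_tw_t\Big(\sqrt{n_0^2+(c_t-c_0)^2/(m+1)}-n_0\Big)\ \ge0.$$

Properties (b) and (c), with (11) and (12), give

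$$N''(z^0)\ \ge\ \sum_t\rho_k(t)N'(M_tz^0)\ \ge\ n_0+\Gamma-\tilde O\big((n_0+|z^0|)/m\big).$$

Substitute this into (e), using $N''(z^0)^2\ge n_0^2+2n_0(N''(z^0)-n_0)$. The result is

$$|z^0|^2+2mn_0\Gamma\lesssim n_0^2+n_0|z^0|.$$

Hence $1\le|z^0|\lesssim n_0\lesssim1$ and $m\Gamma\lesssim1$. The latter bound is the second condition in (6), up to hidden factors. The first condition follows from (4), (11) and $|z^0|\lesssim1$.

Lemma 6 now gives $G_T(F)\lesssim\tau$. So $G_T(Y)\lesssim1$ with gap $\tau$.

**Restoring the Deleted Entries.** For at most $\tau$ steps, expand $S_t$ around $S^0_t$ by Lemma 2, with gap $g_i$. The term of order zero has diagonal $(\lambda_t,\mu_t)$. The term of order one has forward entry exactly $F_t$. So the unweighted entries of $S_t-Y_t$ have the following gains:

- $\tilde O(\tau/g_i)$ for the diagonal entries;
- $\tilde O(1/g_i)$ for the backward entry;
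- $\tilde O(\tau^2/g_i)$ for the forward entry.

With gap $\tau$, all of these become $\tilde O(\tau/g_i)$. Apply Lemma 2 to $T/\tau$ windows of length $\tau$. Since $T/g_i\le1/\Lambda$, we get $G_T(S)\lesssim1$ with gap $\tau$.

The only forward entry of $M'_t$ across cut $i$ that can be nonzero is that of $S_t$. The other blocks do not grow when $g_i$ is lowered to $\tau$. Thus $G_T(M')\lesssim1$ with this lowered gap, and Lemma 2 gives the same for $M$.

In the original norm $\|\cdot\|_g$, the forward block of $M_t$ across cut $i$ therefore has $G_T\lesssim\tau/g_i$. Lemma 3 lets us cap $g_i$ at $\tilde O(\tau H/T)=\tilde O(H\bar g^{-1/4})$. □

The exponent $4/5$ is the solution of $g=Hg^{-1/4}$. The next proof shows that unequal gaps do no worse.

**Theorem 2** *For all systems $p$ and $q$ of rank at most $r$,*

$$D_H(p,q)\ \lesssim\ H^{4(2r-1)/5}\,\Delta_{\beta^*}(p,q).$$

*Proof.* We may assume $p\ne q$. Apply Lemma 7 once to each cut. No gap is lowered to a value below $H^{4/5}$, so the numbers

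$$u_j=\max(1,\,H^{4/5}/g_j)$$

never change. At the end, every cut satisfies

$$g_i\lesssim H^{4/5}\,(u_{i-1}u_{i+1})^{1/4}/u_i.$$

If $u_i>1$ this follows from the definition of $u_i$, and if $u_i=1$ it follows from Lemma 7.

In the product of these bounds, $u_0=u_d=1$ and every other $u_j\ge1$ has a negative exponent. So $\prod_ig_i\lesssim H^{4(d-1)/5}$, and the same bound holds for $G_H(M)$ in the norm $|\cdot|$. By Lemma 5,

$$D_H(p,q)=\max_\pi\sum_{|h|=H}\pi(h)\,|(M_hf)(\phi)|\le G_H(M)\,|f|\lesssim H^{4(d-1)/5}\Delta_{\beta^*}(p,q).$$

Since $d\le2r$, the theorem follows. □

To turn this into a learner we use the estimator of Le Cam (1973) and Birgé (1983). Suppose a class of distributions has an $\eta$-net of size $\mathcal N$ in Hellinger distance. From $O(\eta^{-2}\log(3\mathcal N))$ independent samples of a member of the class, their estimator selects a point of the net within distance $O(\eta)$ of it, with probability at least $2/3$.

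**Theorem 3** *Let $0<\varepsilon\le1$. Every system of rank at most $r$ can be learned to accuracy $\varepsilon$ from*

$$\tilde O\big(H^{(16r-8)/5}\,\varepsilon^{-2}\log(2/\varepsilon)\big)$$

*independent trajectories of the blind policy $\beta^*$. The output is a system of rank at most $r$.*

*Proof.* Construct $V$, $M$ and $\|\cdot\|_*$ from a system $p$ in place of $f$. By (3) and John's theorem, we can write $p(t)=u^\top M_tz$, where $|u|,|z|\le C$ and $G_n(M)\le C$ for all $n$. Pad this representation with zeros to dimension $r$.

Suppose the parameters of two such representations differ by at most $\delta$. By telescoping, their observation distributions differ by at most $C(n+1)\delta$ in $\ell_1$ on every action sequence of length $n$. Averaging over $\beta^*$ gives $\Delta_{\beta^*}^2\lesssim H\delta$.

Choose one system from each occupied cell of a sufficiently fine grid on the parameters. This gives an $\eta$-net with $\log\mathcal N\le C\log(H/\eta)$. Apply the estimator with $\eta=\varepsilon/\tilde O(H^{4(2r-1)/5})$, and then apply Theorem 2. □

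## 7. Conclusion

For a fixed small accuracy, Theorem 3 shows that no class of rank-$r$ systems lets non-blind exploration save more than a factor $H^{16r/5+O(1)}$ in data. Theorem 1 gives a class of two systems on which it saves that much. Together they determine the worst-case sample complexity of blind learning to be $H^{16r/5+O(1)}\varepsilon^{-2}$, up to logarithmic factors. The blind policy that attains it is fixed in advance, so revising a blind policy between trajectories cannot improve the coefficient $16/5$.

These results concern data and not computation. The rank and alphabets are held fixed, and the constants grow quickly with them. We have not determined the additive constant in the exponent. The lower bound uses signed linear updates, and we do not know whether POMDPs with $r$ states attain the same exponent.
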